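# Sparse Basis Selection at a Fixed Temperature: Global Convergence of Stochastic Affine Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

*Affine scaling (FOCUSS) algorithms for sparse basis selection stop at local minima of a concave diversity measure. Kreutz-Delgado and Rao conjectured that an annealing-like modification would do better. We give a modification that converges globally on every dictionary and needs no cooling. It solves one weighted least squares problem per step, and its only parameter is a target sparsity $k$. Suppose that $Ax=b$, with $n$ unknowns, has an exact solution with at most $k$ nonzero entries. From any start with nonzero entries and nonzero residual, the residual and all entries outside a set of columns of rank at most $k$ tend to zero almost surely, at an eventual linear rate that depends only on $n$. If every $k+1$ columns are independent, the iterates converge to a $k$-sparse solution. If no $k$-sparse solution exists, the iteration is ergodic. The waiting time is at most $(n/\sigma)^{O(k)}$ up to logarithmic factors, where $\sigma$ is a least singular value. It is polynomial when $k$ exceeds the true sparsity by a factor of order $\log n$ times a conditioning constant of the true support.*

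**Keywords:** Sparse Basis Selection; Diversity Measures; Gaussian Entropy; Affine Scaling; FOCUSS; Annealing; Gibbs Sampling; Hardy Inequalities.

# 1 INTRODUCTION

Sparse basis selection asks for a solution of

$$Ax=b,\qquad A=[a_1,\dots,a_n]\in\mathsf R^{m\times n},\tag{1}$$

with few nonzero entries. Kreutz-Delgado and Rao [12] approached this problem by minimizing a concave diversity measure $d(x)$. They factored its gradient as a positive multiple of $\Pi(x)x$, with $\Pi(x)$ diagonal, and studied the affine scaling iteration

$$x_{t+1}=\Pi^{-1}(x_t)A^T\big(A\Pi^{-1}(x_t)A^T\big)^{-1}b,\tag{2}$$

which generalizes FOCUSS [9]. Their theory gives convergence to a local minimum, and there can be exponentially many of these. In Section 4.6 of [12] they conjecture that a simple stochastic modification, in the spirit of annealing, should improve the optimality of the solution. Their evidence was a result of [1] for sufficiently sparse solutions, under a condition on the dictionary.

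Later work has mostly obtained global guarantees by restricting the problem. Smoothed versions of (2) for the $\ell_1$ measure converge globally under a null space property [6], and do so at a linear rate [13]. A Metropolis chain on supports mixes rapidly under restricted eigenvalue conditions [23]. For arbitrary dictionaries, efficient prediction is possible when the support is random [4]. Classical annealing needs no such restrictions, but it needs a temperature that decreases logarithmically, and it gives convergence only in probability [10]. We know of no earlier theorem under which a reweighted least squares iteration reaches a solution of prescribed sparsity for every system that has one.

This paper proves such a theorem. The idea is to choose a diversity measure whose Gibbs weight $e^{-d}$ has *infinite* mass around the $k$-sparse solutions and *finite* mass around the spurious local minima. A sampler for this weight then escapes from every spurious minimum and is absorbed by the sparse solutions. There are three main results.

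1. For every system with an exact $k$-sparse solution, the iteration approaches the solutions supported on columns of rank at most $k$, almost surely and from any nondegenerate start. The error is eventually below $\exp(-ct/n^7)$. For every other system the iteration is ergodic (Theorem 5). If any $m$ columns are independent, one setting of $k$ recovers almost every vector with fewer than $m$ nonzero entries (Corollary 1).
2. For every system with a $k$-sparse solution, the waiting time is bounded by a power of $n/\sigma$ with exponent $O(k)$, up to logarithmic factors (Theorem 4).
3. The waiting time is polynomial if $k$ is a sufficient multiple of the true sparsity, the multiple being of order $\log n$ times a conditioning constant (Theorem 6).

The problem is NP-hard [17], so a polynomial bound cannot be expected in general. Our worst-case bound does not improve on exhaustive search.

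Several ingredients are known. The sampler is a data augmentation scheme [19, 15] for a Gaussian scale mixture, close to the Jeffreys model of [8], and its Gaussian step is computed as in [2]. Gibbs samplers with infinite invariant measure were studied in [11] as a hazard of improper priors. The principle that local integrability exponents measure model size comes from singular learning theory [21, 18]. Noise that vanishes with the loss was shown in [22] to drive gradient descent to global minimizers, under assumptions on the landscape. Our use of a Dirichlet form to exclude traps is related to the locally stationary distributions of [16].

Section 2 constructs the Gibbs weight and locates its infinite mass. Section 3 gives the algorithm and reduces its convergence to a Hardy inequality. Section 4 proves three such inequalities and the convergence theorems. Section 5 concludes, and the appendix proves three technical lemmas.

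# 2 THE GIBBS WEIGHT OF A DIVERSITY MEASURE

Throughout, $n\ge2$ and $1\le k\le n$, and the vectors $a_1,\dots,a_n,b$ are nonzero. The algorithm will commute with rescaling these vectors, so we take them to have unit length. The $i$th entry of $x$ is $x[i]$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. The rank, span and independence of an index set refer to the corresponding columns. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the $L^2$ norm of a function. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2.1 Measuring the Error

Let $\sigma\in(0,1]$ be the smallest singular value among all matrices formed from at most $k+1$ linearly independent members of $\{a_1,\dots,a_n,b\}$. Then

$$\operatorname{rank}U\le k,\quad b\notin\operatorname{span}U\quad\Longrightarrow\quad\operatorname{dist}(b,\operatorname{span}U)\ge\sigma.\tag{3}$$

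**Definition 1** (Error) *Let $\theta(x)=\max_T\min_{i\in T}|x[i]|$, where $T$ ranges over the independent sets of size $k+1$, and let $\theta(x)=0$ if there are none. Set*

$$\operatorname{err}(x)=\|Ax-b\|+\theta(x).$$

If $k<n$ and every $k+1$ columns are independent, $\theta(x)$ is simply the $(k+1)$st largest magnitude in $x$. A small error yields an exact sparse solution.

**Lemma 1** (Rounding) *The set $U=\{i:|x[i]|>\theta(x)\}$ has rank at most $k$. If $\operatorname{err}(x)<\sigma/n$, then every basis of $U$ carries a $k$-sparse solution of (1). If also $U$ is independent, this solution lies within $2n\operatorname{err}(x)/\sigma$ of $x$.*

**Proof.** The first claim follows from the definition of $\theta$. Deleting the entries outside $U$ leaves a residual of norm at most $n\operatorname{err}(x)$, so (3) gives the second claim. If $U$ is independent, removing this residual changes the entries on $U$ by at most $n\operatorname{err}(x)/\sigma$ in norm. The deleted entries have norm at most $\sqrt n\,\theta(x)$. ■

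## 2.2 The Choice of Measure

Set

$$\epsilon=\frac1{4n},\qquad\beta=1-\epsilon,\qquad K=k+\frac34,\qquad J=K-n\epsilon=k+\frac12.$$

Our diversity measure is a multiple of the Gaussian entropy of [12], with one additional term for the residual:

$$d(x)=\beta\sum_{i=1}^n\log|x[i]|+K\log\|Ax-b\|.\tag{4}$$

It is finite on the open set $\Omega$ where all entries and the residual are nonzero. Its *Gibbs weight* is the measure $\mu(dx)=e^{-d(x)}dx$.

**Theorem 1** (Location of the Infinite Mass) *Every neighborhood of a $k$-sparse solution has infinite $\mu$-measure. On the other hand, for every system and every $\eta>0$,*

$$\mu\{\operatorname{err}>\eta\}\le(n/\sigma)^{Cn}\eta^{-J}.\tag{5}$$

The proof is given in Section 2.3. The logarithm is essential, because the signomial measures of [12] cannot make this distinction at any temperature.

**Theorem 2** (Signomials Do Not Discriminate) *In (4), replace $\beta\log s$ by a finite sum $\mathsf S(s)=\sum_j\operatorname{sgn}(p_j)\omega_js^{p_j}$, with $\omega_j>0$ and $0\ne p_j\le1$, and let $K>0$ be arbitrary. If all $p_j>0$, the mass near a solution is infinite exactly when $K\ge\operatorname{rank}A$, whatever its sparsity. If some $p_j<0$, the mass is infinite near every point with a zero entry.*

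**Proof.** In the first case $\mathsf S$ is locally bounded, so only the integrability of $\|Ax-b\|^{-K}$ matters. In the second case $e^{-\mathsf S(s)}$ is not integrable at $s=0$, and the other factors are locally bounded below. ■

## 2.3 The Scaling Variables

Given $x\in\Omega$, draw independent chi-square variables $\chi[0]\sim\chi^2_K$ and $\chi[1],\dots,\chi[n]\sim\chi^2_\beta$, and put

$$\pi[0]=\frac{\chi[0]}{\|Ax-b\|^2},\qquad\pi[i]=\frac{\chi[i]}{x[i]^2}.\tag{6}$$

Together with $\mu$, this defines a $\sigma$-finite joint measure on $(x,\pi)$. Conditional probabilities below refer to this measure, and $\nu$ denotes its $\pi$-marginal. Its density with respect to $dx\,d\log\pi$ is proportional to

$$\pi[0]^{K/2}\prod_{i=1}^n\pi[i]^{\beta/2}\;e^{-H/2},\qquad H=\pi[0]\,\|Ax-b\|^2+\sum_{i=1}^n\pi[i]\,x[i]^2.\tag{7}$$

Thus $x$ is Gaussian given $\pi$. Define

$$\rho_i=e^{\lambda_i}=\frac{\pi[0]}{\pi[i]},\qquad G=I+\sum_i\rho_ia_ia_i^T,$$

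$$q=b^TG^{-1}b=\min_x\Big(\|Ax-b\|^2+\sum_i\frac{x[i]^2}{\rho_i}\Big).\tag{8}$$

Then $Q=\pi[0]q$ is the minimum of $H$ over $x$, and $H-Q\sim\chi^2_n$ given $\pi$.

The precision matrix of $x$ given $\pi$ has determinant $\det G\cdot\prod_{i\ge1}\pi[i]$. Integrate (7) over $x$ and pass to the coordinates $(\log Q,\lambda)$, a change of variables with unit Jacobian. The measure $\nu$ factors: $Q\sim\chi^2_J$ independently of $\lambda$, and $\lambda\in\mathsf R^n$ has density

$$w(\lambda)=c_0\,(\det G)^{-1/2}\,q^{-J/2}\prod_i\rho_i^{\epsilon/2},\qquad c_0\le C^n.\tag{9}$$

Writing $\partial_i=\partial/\partial\lambda_i$, we have

$$\partial_i\log w=\tfrac12(\epsilon-\tau_i+Js_i),\tag{10}$$

where

$$\tau_i=\partial_i\log\det G=\rho_ia_i^TG^{-1}a_i,\qquad s_i=-\partial_i\log q=\rho_i(a_i^TG^{-1}b)^2/q.$$

Here $0\le\tau_i\le1$, $s_i\ge0$ and $\sum_is_i\le1$. The sum $\tau=\sum_i\tau_i=\operatorname{tr}(I-G^{-1})$ is the effective number of columns in use.

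Let $\mathcal S$ be the family of independent supports of $k$-sparse solutions. It is nonempty whenever a $k$-sparse solution exists. Define

$$\rho_*=\max\{1,\theta(\rho)\},\qquad\rho^\sharp=\max_{S\in\mathcal S}\min_{i\in S}\rho_i,\qquad\Phi=q\rho_*,\qquad R=\frac{8(k+1)}{\sigma^2},$$

with $\rho^\sharp=0$ if $\mathcal S$ is empty.

**Lemma 2** (Three Estimates)

(a) $\det G\ge\frac12\sigma^{2k+2}\rho_*^k\max_j(1+\rho_j)$.

(b) *If $\rho_*>R$, then $\tau\ge K+\frac18$.*

(c) $q\ge\sigma^2\big/\big((n+1)\max\{\rho_*,\rho^\sharp\}\big)$.

**Proof.** (a) Let $j$ maximize $\rho_j$. If $\rho_*=1$, use $\det G\ge1+\rho_j$. Otherwise $\rho_j>1$. Let $T$ attain $\theta(\rho)$, and complete $\{j\}$ to an independent set with $k$ members of $T$. The corresponding term in the Cauchy–Binet expansion of $\det G$ is at least $\sigma^{2k+2}\rho_*^k\rho_j$.

(b) With the same $T$, the matrix $G-I\succeq\rho_*A_TA_T^T$ has $k+1$ eigenvalues of size at least $\sigma^2\rho_*$. Hence $\tau\ge(k+1)\big(1-1/(\sigma^2\rho_*)\big)\ge k+\frac78$.

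(c) Put $r=\max\{\rho_*,\rho^\sharp\}$. The set $\{i:\rho_i>r\}$ has rank at most $k$, and by the definition of $\rho^\sharp$ it does not span $b$. Let $v$ be the component of $b$ orthogonal to its span. Then

$$q\ge\frac{(v^Tb)^2}{v^TGv}\ge\frac{\|v\|^2}{(n+1)r},$$

and $\|v\|\ge\sigma$ by (3). ■

**Proof of Theorem 1.** Consider a solution with $r\le k$ nonzero entries. A small ball of radius $s$ around it has mass at least a constant times $s^{\,n-K-\beta(n-r)}$. The exponent equals $r-K+\epsilon(n-r)\le-\frac12$. Letting $s\to0$ proves the first claim.

By Lemma 2(a), $\rho_*^J/\det G\le2\sigma^{-2k-2}\big(\max_j(1+\rho_j)\big)^{-1/2}$. A maximum dominates a geometric mean, so

$$\int\Phi^{J/2}w\,d\lambda\le\sqrt2\,c_0\,\sigma^{-k-1}\Big(\int_{\mathsf R}\frac{e^{\epsilon u/2}}{(1+e^u)^{\epsilon}}\,du\Big)^n\le(n/\sigma)^{Cn}.\tag{11}$$

From (7), $\|Ax-b\|^2\le qH/Q$ and $x[i]^2\le\rho_iqH/Q$. Hence $\operatorname{err}(x)^2\le4\Phi H/Q$. Given $\lambda$, the ratio $Q/H$ has the Beta$(J/2,n/2)$ law, whose distribution function is at most $C^nu^{J/2}$. Therefore

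$$P(\operatorname{err}>\eta\mid\lambda)\le C^n(4\Phi/\eta^2)^{J/2}.$$

Integrating against $w$ and using (11) gives (5). ■

# 3 A STOCHASTIC AFFINE SCALING ALGORITHM

## 3.1 The Iteration

Adjoin the residual $r=b-Ax$ to the unknowns, so that $\tilde x=(x,r)$ satisfies $\tilde A\tilde x=b$ with $\tilde A=[A\;\;I]$. As a function of $\tilde x$, the measure (4) has gradient $\Pi\tilde x$, where $\Pi$ has diagonal entries $\beta/x[i]^2$ and $K/\|r\|^2$.

**The Algorithm.** Choose any $x_0\in\Omega$. At step $t$:

1. Draw $\pi_t$ from $x_t$ by (6), and set $\Pi_t=\operatorname{diag}\big(\pi_t[1],\dots,\pi_t[n],\ \pi_t[0]I_m\big)$.
2. Draw $\zeta_t\sim N(0,\Pi_t^{-1})$, and set

$$\tilde x_{t+1}=\zeta_t+\Pi_t^{-1}\tilde A^T\big(\tilde A\Pi_t^{-1}\tilde A^T\big)^{-1}(b-\tilde A\zeta_t).\tag{12}$$

If the chi-square variables and $\zeta_t$ are replaced by their means, (12) becomes exactly the iteration (2) for the augmented system. No parameter depends on $t$.

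Formula (12) samples $N(0,\Pi_t^{-1})$ conditioned on $\tilde A\tilde x=b$. So $x_{t+1}$ has density proportional to $e^{-H(\cdot,\pi_t)/2}$, and it lies in $\Omega$ almost surely. The two steps therefore draw from the two conditional laws of (7), and $\mu$ is invariant.

The starting point will enter our bounds only through $\Lambda$, the largest absolute value among $\log|x_0[1]|,\dots,\log|x_0[n]|$ and $\log\|Ax_0-b\|$.

## 3.2 A Convergence Criterion

Let $\mathsf T:L^2(\mu)\to L^2(\nu)$ be the contraction $\mathsf Tf=E[f\mid\pi]$. Its adjoint is conditional expectation given $x$, so $\mathsf T\mathsf T^*$ is the transition operator of the chain $\pi_t$. Call $h\in C^1(\mathsf R^n)$ *admissible* if $h$ and $\nabla h$ are in $L^2(w)$.

**Lemma 3** (Smoothing) *Let $f$ be bounded with compact support in $\Omega$, and put $\mathcal E=\|f\|^2-\|\mathsf Tf\|^2$. Then $h=E[f\mid\lambda]$ is admissible, and*

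$$\|h\|\le\|f\|,\qquad\|\mathsf Tf-h\|^2\le18n\,\mathcal E,\qquad\|\nabla h\|^2\le Cn^3\mathcal E.$$

The proof is in the appendix.

**Theorem 3** (A Hardy Inequality Forces Decay) *Let $W\subset\mathsf R^n$ be measurable, let $\Gamma\ge1$, and suppose that*

$$\int_Wh^2w\le\Gamma\,\|h\|\,\|\nabla h\|\quad\text{for all admissible }h.\tag{13}$$

*Let $\eta>0$ and $t\ge t_0\ge0$. Consider the event that $\lambda(\pi_s)\in W$ for all $t_0\le s\le t$, and that either $\operatorname{err}(x_{t+1})>\eta$ or $\Phi(\pi_t)>\eta^2$. Its probability is at most*

$$(ne^\Lambda/\sigma)^{Cn}\,\eta^{-J/2}\exp\Big(-\frac{c\,(t-t_0)}{n^3\Gamma^2}\Big).\tag{14}$$

**Proof.** Take $f$ as in Lemma 3, with $\|f\|=1$. We have $\|1_W\mathsf Tf\|^2\le1-\mathcal E$. By Lemma 3 and (13), we also have

$$\|1_W\mathsf Tf\|\le\sqrt{18n\mathcal E}+\big(\Gamma\sqrt{Cn^3\mathcal E}\big)^{1/2}.$$

The right side is at most $\frac12$ when $\mathcal E\le c/(n^3\Gamma^2)$. Such functions $f$ are dense, so the two bounds give

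$$\|1_W\mathsf T\mathsf T^*1_W\|=\|1_W\mathsf T\|^2\le1-\frac{c}{n^3\Gamma^2}.\tag{15}$$

By Bayes' rule, the law of the initial draw $\pi_0$ has $\nu$-density $p(\pi)=e^{d(x_0)}N(x_0\mid\pi)$, where $N(\cdot\mid\pi)$ is the Gaussian density of $x$ given $\pi$. Hadamard's inequality gives $N(x_0\mid\pi)\le(\sum_l\pi[l])^{n/2}$. Hence

$$\|p\|^2=E\,p(\pi_0)\le e^{d(x_0)+n\Lambda}\,E\Big(\sum_l\chi[l]\Big)^{n/2}\le(ne^\Lambda)^{Cn}.$$

Let $\varphi(\pi)=P(\operatorname{err}>\eta\mid\pi)+1\{\Phi>\eta^2\}$. By (5) and (11), $\|\varphi\|\le(n/\sigma)^{Cn}\eta^{-J/2}$. The probability in question is at most

$$\big\langle p,\ (\mathsf T\mathsf T^*)^{t_0}(1_W\mathsf T\mathsf T^*1_W)^{t-t_0}\varphi\big\rangle,$$

and (14) follows from (15). ■

# 4 GLOBAL CONVERGENCE

## 4.1 Preliminaries

We use two ways of proving (13). Both express the existence of a direction in which the weight $w$ grows.

First, let $V$ be a bounded, locally Lipschitz vector field on $\mathsf R^n$ with bounded divergence. Put $D_V=\operatorname{div}V+V\cdot\nabla\log w$, which is bounded by (10). For admissible $h$, integration by parts against cutoffs tending to one gives

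$$\int h^2D_V\,w=-2\int h\,(V\cdot\nabla h)\,w\le2\sup\|V\|\cdot\|h\|\,\|\nabla h\|.\tag{16}$$

For the constant field $V=-\mathbf 1$, formula (10) gives

$$D_{-\mathbf 1}\ge\tfrac12(\tau-K).\tag{17}$$

Second, we use the following one-dimensional inequality, proved in the appendix.

**Lemma 4** (Hardy Inequality on a Line) *Let $v$ be a positive weight on $(-\infty,u_1)$, where $u_1\le\infty$, and let $I$ be a measurable subset. Suppose that $a>0$ and $v(u)\le Be^{-a(s-u)}v(s)$ whenever $u\in I$ and $u\le s<u_1$. Then, for every $C^1$ function $h$,*

$$\int_I\Big(\int_u^{u_1}|h'|\Big)^2v(u)\,du\le\frac{4B}{a^2}\int_{-\infty}^{u_1}(h')^2v.$$

## 4.2 The Waiting Time for an Arbitrary Dictionary

**Theorem 4** (Waiting Time) *Suppose that (1) has a $k$-sparse solution. Then (13) holds with $W=\mathsf R^n$ and $\Gamma=(n/\sigma)^{Ck}$. Consequently, for $\eta,\delta\in(0,1)$, we have $P(\operatorname{err}(x_t)>\eta)\le\delta$ whenever*

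$$t\ge(n/\sigma)^{Ck}\Big(1+\Lambda+\log\frac1{\eta\delta}\Big).$$

**Proof.** Let $h$ be admissible, and let $Y=\{\rho_*\le R\}$.

*Step 1: too many columns in use.* By (17) and L 2(b), $D_{-\mathbf 1}\ge\frac1{16}$ outside $Y$, and $D_{-\mathbf 1}\ge-K/2$ on $Y$. So (16) gives

$$\|h\|^2\le(1+8K)\int_Yh^2w+32\sqrt n\,\|h\|\,\|\nabla h\|.\tag{18}$$

*Step 2: suppressed columns.* Fix all coordinates except $\lambda_i$. As $\lambda_i$ increases from $u$ to $s\le0$, the quantity $q$ does not increase and $\det G$ at most doubles. Hence

$$w(u)\le\sqrt2\,e^{-\epsilon(s-u)/2}\,w(s).$$

For $u\le-1\le s\le0$ we have $h(u)^2\le2h(s)^2+2\big(\int_u^0|h'|\big)^2$. Multiply by $w(u)$, integrate over $u$ and $s$, and apply Lemma 4. This gives

$$\int_{-\infty}^{-1}h^2w\le Cn\int_{-1}^0h^2w+Cn^2\int_{-\infty}^0(h')^2w.$$

Membership in $Y$ does not depend on $\lambda_i$ as long as $\lambda_i\le0$. Fix $S_0\in\mathcal S$ and apply the last inequality to each $i\in S_0$ in turn. With $Y_1=Y\cap\{\lambda_i\ge-1\text{ for all }i\in S_0\}$, we obtain

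$$\int_Yh^2w\le(Cn)^{k+2}\Big(\int_{Y_1}h^2w+\|\nabla h\|^2\Big).\tag{19}$$

*Step 3: moving toward a sparse solution.* Partition $Y_1$ into sets $Y_S$ according to a support $S\in\mathcal S$ that attains $\rho^\sharp$. On $Y_S$ we have $\rho^\sharp\ge1/e$, so Lemma 2(c) gives

$$q\rho^\sharp\ge\frac{\sigma^2}{e(n+1)R}.$$

Let $\mathbf 1_S$ be the indicator vector of $S$. The solution supported on $S$ has norm at most $1/\sigma$. Inserting it in (8) gives, for $\lambda\in Y_S$ and $u\ge0$,

$$q(\lambda+u\mathbf 1_S)\le\frac{e^{-u}}{\sigma^2\rho^\sharp}\le B_0e^{-u}q(\lambda),\qquad B_0=e(n+1)R\sigma^{-4}.$$

Along the same path $\det G$ grows by a factor of at most $e^{ku}$, because each $\tau_i\le1$. Since $J-k=\frac12$, formula (9) gives

$$w(\lambda)\le B_0^{J/2}\,e^{-u/4}\,w(\lambda+u\mathbf 1_S).$$

On almost every line parallel to $\mathbf 1_S$ that meets $Y_S$, the function $h^2w$ is integrable and $w\to\infty$. Thus $h$ tends to zero along a sequence, and $|h(u)|\le\int_u^\infty|h'|$ on that line. Lemma 4 now yields

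$$\int_{Y_S}h^2w\le64k\,B_0^{J/2}\,\|\nabla h\|^2.\tag{20}$$

There are at most $(n+1)^k$ supports. Combining (18)–(20) gives

$$\|h\|^2\le(n/\sigma)^{Ck}\|\nabla h\|^2+32\sqrt n\,\|h\|\,\|\nabla h\|.$$

Hence $\|h\|\le(n/\sigma)^{Ck}\|\nabla h\|$, which is (13). The bound on $t$ follows from Theorem 3. ■

## 4.3 Almost Sure Linear Convergence

The conditioning of the system affects only the time before convergence begins. The eventual rate does not depend on it.

**Theorem 5** (Global Convergence) *Let the system (1) and the start $x_0\in\Omega$ be arbitrary.*

(a) *If (1) has a $k$-sparse solution, then almost surely*

$$\operatorname{err}(x_t)\le\exp(-ct/n^7)\quad\text{for all sufficiently large }t.$$

*In particular, Lemma 1 turns every sufficiently late iterate into an exact $k$-sparse solution.*

(b) *If in addition $k<n$ and every $k+1$ columns are independent, then almost surely $x_t$ converges to a $k$-sparse solution $x^*$, and $\|x_t-x^*\|\le\exp(-ct/n^7)$ for all sufficiently large $t$.*

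(c) *If (1) has no $k$-sparse solution, then $\mu$ is finite, and the law of $x_t$ converges in total variation to $\mu/\mu(\Omega)$.*

**Proof.** (a) Let $\mathcal T$ be the family of index sets of rank at most $k$ that span $b$. For $T\in\mathcal T$ put

$$\ell_T=\max\{0,\max_{j\notin T}\lambda_j\},\qquad g_T=\min_{i\in T}\lambda_i-\ell_T.$$

Let $L=\log\big(4J(n+1)/\sigma^2\big)$. We claim that

$$g_T\ge L\quad\Longrightarrow\quad\mathbf 1_T\cdot\nabla\log w\ge\tfrac18.\tag{21}$$

Write $G=G_0+G_1$, where $G_1=\sum_{i\in T}\rho_ia_ia_i^T$, and put $M=G_0^{-1/2}G_1G_0^{-1/2}$. Then

$$\sum_{i\in T}\tau_i=\operatorname{tr}M(I+M)^{-1}\le k.$$

We have $G_0\preceq(n+1)e^{\ell_T}I$, and the nonzero eigenvalues of $G_1$ are at least $\sigma^2e^{\ell_T+g_T}$. The nonzero eigenvalues of $M$ are those of $G_1^{1/2}G_0^{-1}G_1^{1/2}$, so they are at least $4J$. Since $T$ spans $b$, the vector $y=G_0^{-1/2}b$ lies in the range of $M$. Therefore

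$$1-\sum_{i\in T}s_i=\frac{y^T(I+M)^{-2}y}{y^T(I+M)^{-1}y}\le\frac1{4J}.$$

By (10), $\mathbf 1_T\cdot\nabla\log w\ge\frac12(J-\frac14-k)=\frac18$. This proves (21).

Let $\psi(u)=\min\{1,\max\{0,u\}\}$, and define

$$V=\sum_{T\in\mathcal T}\psi(g_T-L)\,\mathbf 1_T.$$

At any point the sets with $g_T>0$ are nested, so $\|V\|\le n^{3/2}$. Each $g_T$ increases in the direction $\mathbf 1_T$, so $\operatorname{div}V\ge0$. By (21), $D_V\ge0$ almost everywhere, and $D_V\ge\frac18$ wherever some $g_T\ge L+1$.

Now let

$$W=\big\{\Phi\le\sigma^2e^{-n(L+1)}/(n+1)\big\}.$$

On $W$, Lemma 2(c) gives $\rho^\sharp\ge e^{n(L+1)}\rho_*$. The points $\lambda_i$ cut the interval $[\log\rho_*,\log\rho^\sharp]$ into at most $n$ pieces, so one piece has length at least $L+1$. Let $T$ consist of the indices lying at or above its upper end. This set has rank at most $k$, because its weights exceed $\rho_*$. It spans $b$, because it contains a support attaining $\rho^\sharp$. Thus $T\in\mathcal T$ and $g_T\ge L+1$. By (16), inequality (13) holds on $W$ with $\Gamma=16n^{3/2}$.

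By Theorems 3 and 4 and the Borel–Cantelli lemma, almost surely $\lambda(\pi_t)\in W$ for all large $t$. Fix $t_0$ and apply Theorem 3 on $W$, with $\eta=\exp(-c_1(t+1)/n^7)$. Since $J\le2n$, the bounds (14) are summable in $t$ if the absolute constant $c_1$ is small enough. A second use of Borel–Cantelli, and a countable union over $t_0$, prove (a).

(b) There are finitely many $k$-sparse solutions. By (a) and Lemma 1, $x_t$ is exponentially close to one of them, say $x_t^*$. It remains to exclude jumps between solutions.

By (6) and (7),

$$x_{t+1}[i]^2\le x_t[i]^2\,H(x_{t+1},\pi_t)/\chi_t[i].$$

Also $Q\le H(x_t,\pi_t)=\sum_l\chi_t[l]$, so $H(x_{t+1},\pi_t)$ is at most this sum plus a $\chi^2_n$ variable. Since $\beta\ge\frac78$, Borel–Cantelli gives $H(x_{t+1},\pi_t)\le t^2$ and $\chi_t[i]\ge t^{-4}$ for all large $t$. Hence eventually $|x_{t+1}[i]|\le t^3|x_t[i]|$ for every $i$.

It follows that eventually every zero entry of $x_t^*$ is a zero entry of $x_{t+1}^*$. Two solutions supported within one independent set are equal, so $x^*_t$ is eventually constant.

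(c) Lemma 1 shows that $\operatorname{err}\ge\sigma/n$ everywhere, so $\mu$ is finite by (5). From every point of $\Omega$ the chain has a strictly positive transition density, and $\mu$ is invariant. A chain with these properties converges in total variation from every start [20, Theorem 1 and Corollary 1]. ■

Thus the least $k$ for which the error tends to zero is exactly the size of the sparsest solution. For dictionaries in general position that size need not be known.

**Corollary 1** (Recovery up to the Uniqueness Limit) *Let $2\le m\le n$, let every $m$ columns be independent, and let $b=Ax^*\ne0$. Then $x_t\to x^*$ almost surely, at the rate of Theorem 5(b), in each of these cases:*

(a) *$k=\lfloor m/2\rfloor$, and $x^*$ is any $k$-sparse vector.*

(b) *$k=m-1$, the support of $x^*$ is any set of size at most $m-1$, and its coefficients lie outside a set of Lebesgue measure zero.*

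**Proof.** It suffices to show that $x^*$ is the only $k$-sparse solution. In (a), two such solutions would differ by a null vector with at most $m$ nonzero entries. In (b), a set of at most $m-1$ columns that omits a column of the support does not span that column. It therefore spans $b$ only for coefficients in a proper subspace. ■

## 4.4 Polynomial Waiting Time

We now show that the same iteration is fast when the true support is well conditioned. Let $P_T$ denote orthogonal projection onto the complement of $\operatorname{span}T$.

**Definition 2** (Conditioning of a Support) *Let $\kappa(S)$ be the least $\kappa$ such that*

$$\sum_{i\in S}\alpha_i^2\|P_Ta_i\|^2\le\kappa\,\Big\|P_T\sum_{i\in S}\alpha_ia_i\Big\|^2$$

*for all coefficients $\alpha$ and all index sets $T$ with $|T|\le4k+3$.*

This is the type of quantity that governs forward selection [5]. If every set of at most $4k+3+|S|$ columns has Gram matrix $\succeq\gamma I$, then $\kappa(S)\le1/\gamma$. No upper eigenvalue bound is involved.

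Define the squared correlations

$$z_i=\frac{J\,(a_i^TG^{-1}b)^2}{q\;a_i^TG^{-1}a_i}\in[0,J],\qquad\text{so that}\quad Js_i=\tau_iz_i.$$

**Lemma 5** (Some True Column Is Visible) *Let $b=Ax^*$, where $x^*$ has support $S$. If $\tau\le2K$, then $\sum_{i\in S}z_i\ge J/(2\kappa(S))$.*

The proof is in the appendix.

**Theorem 6** (Polynomial Waiting Time) *Let $b=Ax^*$, where $x^*$ has support $S$, and suppose that*

$$k\ge54\,\kappa(S)\,|S|\log n.$$

*Then, for $\eta,\delta\in(0,1)$, we have $P(\operatorname{err}(x_t)>\eta)\le\delta$ whenever*

$$t\ge Cn^7\Big(\Lambda+\log\frac n{\sigma\eta\delta}\Big).$$

**Proof.** Put $L=2+4\log(16n^2)$, which is at most $27\log n$. Define

$$\phi(z)=\min\{1,e^{(z-L)/4}\},\qquad V_1=\sum_{i\in S}\phi(z_i)\,\mathbf e_i.$$

Differentiating $G^{-1}$ gives $\partial_iz_i=-(\tau_i-s_i)z_i\ge-\tau_iz_i$. Since $0\le\phi'\le\phi/4$, formula (10) gives

$$D_{V_1}\ge\sum_{i\in S}\phi(z_i)\Big[\frac\epsilon2+\tau_i\Big(\frac{z_i}4-\frac12\Big)\Big]\ge\frac\epsilon2\sum_{i\in S}\phi(z_i)-\frac\epsilon8.\tag{22}$$

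For the last step, note that the second term in the bracket is negative only when $z_i<2$. In that case $\phi(z_i)\le1/(16n^2)$.

Let $V=V_1-\frac{\epsilon}{2K}\mathbf 1$. By (17),

$$D_V\ge D_{V_1}+\frac{\epsilon(\tau-K)}{4K}.$$

If $\tau>2K$, then (22) gives $D_V\ge\epsilon/8$. If $\tau\le2K$, Lemma 5 supplies an $i\in S$ with $z_i\ge27\log n\ge L$. Then $\phi(z_i)=1$, and

$$D_V\ge\frac\epsilon2-\frac\epsilon8-\frac\epsilon4=\frac\epsilon8.$$

Since $\|V\|\le2\sqrt n$, inequality (16) gives (13) with $W=\mathsf R^n$ and $\Gamma=128n^{3/2}$. Theorem 3 completes the proof. ■

## 4.5 Discussion

In Theorem 6 the quantity $\sigma$ appears only inside a logarithm. For rational data this logarithm is polynomial in the input length. By the standard restricted isometry estimate, a Gaussian dictionary with $C|S|\log^2n\le m\le n$ satisfies the hypothesis with high probability, for all supports of that size, with $k=\lceil108|S|\log n\rceil$.

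Greedy methods also succeed in that regime, so Theorem 6 is not a new threshold for efficient recovery. It shows that the iteration's unconditional convergence does not come at the price of exponential time on well-conditioned problems. A factor of the order of $\kappa$ is natural here. For approximate least squares, linear dependence of the output sparsity on the restricted condition number is optimal under a small-set expansion hypothesis [14].

The results concern exact equations and exact arithmetic. The powers of $n$ have not been optimized. When some $k+1$ columns are dependent, we prove that the error tends to zero and that rounding gives an exact solution, but we do not claim that $x_t$ has a single limit.

# 5 CONCLUSIONS

Randomizing the scaling matrix and the step of the affine scaling iteration removes its spurious attractors. At one fixed temperature, the error tends to zero exactly when the system has a $k$-sparse solution. It then does so almost surely and linearly, whatever the dictionary. This establishes a precise form of the conjecture in [12].

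The analysis also singles out one of the diversity measures considered there. Positive powers are too weak to absorb the iteration selectively at sparse solutions, and negative powers put infinite mass at every zero entry. The Gaussian entropy, with a coefficient just below the integrability threshold, separates solutions by the rank of their supports. It remains to analyze noisy data, and to find the exact range of sparsity in which the waiting time is polynomial for random dictionaries.

# APPENDIX

**Proof of Lemma 3.** Put $g=\mathsf Tf$ and $v(\pi)=\operatorname{Var}(f\mid\pi)$, so that $\mathcal E=\int v\,d\nu$. The bound $\|h\|\le\|f\|$ is Jensen's inequality.

Use the coordinates $(u,\lambda)$, where $u=\log Q$. Since $f$ is bounded, we may differentiate under the Gaussian integral. For any coordinate derivative $\partial$,

$$\partial g=-\tfrac12\operatorname{Cov}(f,\partial H\mid\pi).$$

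Increasing $u$ multiplies all the $\pi[l]$ by a common factor, so $\partial_uH=H$. Since $\operatorname{Var}(H\mid\pi)=2n$, we get $(\partial_ug)^2\le nv/2$.

A log-concave probability law on the line satisfies the Poincaré inequality with constant at most twelve times its variance [3]. The law of $u$ is log-concave. Its variance is the trigamma function at $J/2\ge3/4$, which is less than $3$. Hence

$$\operatorname{Var}(g\mid\lambda)\le18n\,E[v\mid\lambda].$$

Integrating against $w$ gives $\|g-h\|^2\le18n\mathcal E$.

At fixed $u$ we have $\partial_i\log\pi[0]=s_i$ and $\partial_i\log\pi[j]=s_i-\delta_{ij}$. Thus $\partial_iH=s_iH-\pi[i]x[i]^2$, and $|\partial_iH|\le H$. The law of $u$ does not depend on $\lambda$, and $H\sim\chi^2_{n+J}$ given $\lambda$. Dominated convergence shows that $h$ is $C^1$, with $\partial_ih=E[\partial_ig\mid\lambda]$. By the Cauchy–Schwarz inequality,

$$(\partial_ih)^2\le\tfrac14\,E[v\mid\lambda]\;E[H^2\mid\lambda]\le Cn^2\,E[v\mid\lambda].$$

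Sum over $i$ and integrate against $w$. ■

**Proof of Lemma 4.** By the Cauchy–Schwarz inequality,

$$\Big(\int_u^{u_1}|h'|\Big)^2\le\frac2a\int_u^{u_1}h'(s)^2e^{a(s-u)/2}\,ds.$$

Multiply by $v(u)$, use $v(u)\le Be^{-a(s-u)}v(s)$, and integrate first over $u\le s$. That integration contributes a factor of at most $2B/a$. ■

**Proof of Lemma 5.** We use a representation of $G^{-1}$ as an average of projections, known from determinantal sampling [7]. Put

$$p_T=\frac{\det(A_T^TA_T)\prod_{j\in T}\rho_j}{\det G}.$$

For any vector $v$, expanding $\det(G+vv^T)-\det G$ by the Cauchy–Binet formula gives

$$v^TG^{-1}v=\sum_Tp_T\|P_Tv\|^2.\tag{23}$$

For $v\ne0$, consider the probability distribution on $T$ proportional to the terms of (23). Its mean size is

$$\sum_j\partial_j\log\big(\det G\cdot v^TG^{-1}v\big)\le\tau\le2K,$$

because $v^TG^{-1}v$ is nonincreasing in each $\lambda_j$. By Markov's inequality, the sets with $|T|\le4K=4k+3$ contribute at least half of (23).

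Apply (23) to $b$, use Definition 2 on the terms with $|T|\le4k+3$, and then apply the preceding observation to each $a_i$. This gives

$$q\ge\frac1{2\kappa(S)}\sum_{i\in S}x^*[i]^2\,a_i^TG^{-1}a_i.$$

Finally, $q=\sum_{i\in S}x^*[i]\,a_i^TG^{-1}b$. By the Cauchy–Schwarz inequality,

$$q^2\le\Big(\sum_{i\in S}x^*[i]^2a_i^TG^{-1}a_i\Big)\cdot\frac qJ\sum_{i\in S}z_i\le\frac{2\kappa(S)\,q^2}{J}\sum_{i\in S}z_i.\qquad■$$

# References

[1] J.M. Adler, B.D. Rao, and K. Kreutz-Delgado. "Comparison of Basis Selection Methods". In *Proc. 30th Asilomar Conference on Signals, Systems, and Computers*, 1996.

[2] A. Bhattacharya, A. Chakraborty, and B.K. Mallick. "Fast Sampling with Gaussian Scale Mixture Priors in High-Dimensional Regression". *Biometrika*, 103:985–991, 2016.

[3] S.G. Bobkov. "Isoperimetric and Analytic Inequalities for Log-Concave Probability Measures". *Annals of Probability*, 27:1903–1921, 1999.

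[4] G. Chandrasekaran, R. Meka, and K. Stavropoulos. "Sparse Linear Regression is Easy on Random Supports". arXiv:2511.06211, 2025.

[5] A. Das and D. Kempe. "Submodular Meets Spectral: Greedy Algorithms for Subset Selection, Sparse Approximation and Dictionary Selection". In *Proc. ICML*, 2011.

[6] I. Daubechies, R. DeVore, M. Fornasier, and C.S. Güntürk. "Iteratively Reweighted Least Squares Minimization for Sparse Recovery". *Communications on Pure and Applied Mathematics*, 63:1–38, 2010.

[7] M. Dereziński, R. Khanna, and M.W. Mahoney. "Improved Guarantees and a Multiple-Descent Curve for Column Subset Selection and the Nyström Method". In *Proc. NeurIPS*, 2020.

[8] M.A.T. Figueiredo. "Adaptive Sparseness for Supervised Learning". *IEEE Trans. Pattern Analysis and Machine Intelligence*, 25:1150–1159, 2003.

[9] I.F. Gorodnitsky and B.D. Rao. "Sparse Signal Reconstruction from Limited Data Using FOCUSS: A Re-weighted Minimum Norm Algorithm". *IEEE Trans. Signal Processing*, 45:600–616, 1997.

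[10] B. Hajek. "Cooling Schedules for Optimal Annealing". *Mathematics of Operations Research*, 13:311–329, 1988.

[11] J.P. Hobert and G. Casella. "The Effect of Improper Priors on Gibbs Sampling in Hierarchical Linear Mixed Models". *Journal of the American Statistical Association*, 91:1461–1473, 1996.

[12] K. Kreutz-Delgado and B.D. Rao. *A General Approach to Sparse Basis Selection: Majorization, Concavity, and Affine Scaling*. Report UCSD-CIE-97-7-1, University of California, San Diego, 1997.

[13] C. Kümmerle, C. Mayrink Verdun, and D. Stöger. "Iteratively Reweighted Least Squares for Basis Pursuit with Global Linear Convergence Rate". In *Proc. NeurIPS*, 2021.

[14] H. Lin, V. Mirrokni, and D.P. Woodruff. "The Condition-Number Barrier in Sparse Least Squares". arXiv:2608.02588, 2026.

[15] J.S. Liu, W.H. Wong, and A. Kong. "Covariance Structure of the Gibbs Sampler with Applications to the Comparisons of Estimators and Augmentation Schemes". *Biometrika*, 81:27–40, 1994.

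[16] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D.X. Wu. "Locally Stationary Distributions: A Framework for Analyzing Slow-Mixing Markov Chains". In *Proc. FOCS*, 2024.

[17] B.K. Natarajan. "Sparse Approximate Solutions to Linear Systems". *SIAM Journal on Computing*, 24:227–234, 1995.

[18] J. Rousseau and K. Mengersen. "Asymptotic Behaviour of the Posterior Distribution in Overfitted Mixture Models". *Journal of the Royal Statistical Society B*, 73:689–710, 2011.

[19] M.A. Tanner and W.H. Wong. "The Calculation of Posterior Distributions by Data Augmentation". *Journal of the American Statistical Association*, 82:528–540, 1987.

[20] L. Tierney. "Markov Chains for Exploring Posterior Distributions". *Annals of Statistics*, 22:1701–1728, 1994.

[21] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[22] S. Wojtowytsch. "Stochastic Gradient Descent with Noise of Machine Learning Type. Part I: Discrete Time Analysis". *Journal of Nonlinear Science*, 33, 2023.

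[23] Y. Yang, M.J. Wainwright, and M.I. Jordan. "On the Computational Complexity of High-Dimensional Bayesian Variable Selection". *Annals of Statistics*, 44:2497–2532, 2016.
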